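# Modal Factors at the Parametric Rate: Minimax Theory and Efficient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modal factor model describes the conditional mode of an $N\times T$ panel by $r$ latent factors. For error densities with three derivatives, the available factor estimator has error of order $\min\{N,T\}^{-2/7}$, which has been regarded as the price of estimating a mode. We show that this price can be avoided. Let every unit have its own unknown, possibly skewed, error density, which depends on the factors with $\beta\ge2$ derivatives. For $T$ between a multiple and a power of $N$, the minimax rate for the factors is
$$N^{-1/2}+\min\{N^{-2/7},(NT)^{-2\beta/(7\beta+2r)}\},$$
and it is attained in polynomial time. Serial dependence costs at most a logarithmic factor in the second term. In balanced panels the rate is parametric if and only if $\beta\ge2r$. When $\beta>2r$, the factors can be estimated as accurately, to first order, as if all loadings and densities were known, and they can be treated as observed in forecasting regressions. No symmetry or moment condition is placed on the errors. The loadings, in contrast, cannot be estimated faster than $T^{-2/7}$.

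## 1 Introduction

Factor analysis summarizes a large panel by a few time series, which then serve as indices or predictors. Its usefulness rests on how accurately these series are recovered. Mean factors (Bai, 2003) and quantile factors (Chen et al., 2021; Chen and Feng, 2025) can be estimated with error $N^{-1/2}$ in balanced panels. For mean factors, this is accurate enough to ignore the estimation error in later regressions (Bai and Ng, 2006).

Sun and Tu (2024) introduce the modal factor model (MFM), in which the factors drive the conditional mode. With three derivatives of the error densities, their kernel estimator has error of order $\min\{N,T\}^{-2/7}$. They attribute the slow rate to the unknown form of the densities. This is plausible, since each factor value enters only $N$ observations, and a mode cannot be estimated from $N$ observations faster than $N^{-2/7}$ (Has'minskii, 1979; Romano, 1988). Their limit distribution also has a nonparametric rate. It requires six derivatives, of which the third and fifth must vanish at the mode, and so it excludes typical skewed errors.

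This paper shows that modal factors can nevertheless be estimated at the parametric rate, and efficiently. The structure we use is that the error density of each unit is a smooth, time-invariant function of the current factors. The densities of different units need not be related. A kernel statistic with a *fixed* bandwidth then measures a smooth transformation of the factors with error $N^{-1/2}$. This transformation is unknown, but it is shared by many dates. It can therefore be learned from all $NT$ observations, with a bandwidth far too small for any single date.

This paper makes four contributions. First, we determine the minimax rate for modal factors. It has three regimes, and in the range of sample sizes we consider it equals $N^{-1/2}$ exactly when $T\gtrsim N^{3/4+r/(2\beta)}$. We also show that the exponent $2/7$ cannot be improved for the loadings, nor for the factors if the densities may change freely over time.

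Second, the optimal rate is attained in polynomial time. The theory of Sun and Tu (2024) concerns the global maximizer of a nonconcave function of $(N+T)r$ variables, while their algorithm is only guaranteed to find a local solution. Our guarantees apply to the output of the algorithm.

Third, we construct an estimator whose asymptotic variance is the inverse Fisher information of the model with known loadings and densities. This gives feasible root-$N$ inference under skewed, heavy-tailed and serially dependent errors.

Fourth, we show that least squares on the estimated factors is asymptotically equivalent to least squares on the true ones. This addresses the question on factor-augmented inference raised in the conclusions of Sun and Tu (2024).

This paper is also related to several other lines of work. The kernel criterion comes from modal regression (Kemp and Santos Silva, 2012; Yao and Li, 2014). Hu and Schennach (2008) use a centering restriction, such as a zero mode, to identify the scale of a latent variable. Bonhomme et al. (2022) use injective moments as proxies for latent types, and Feng (2023) estimates nonlinear factor structures by local principal components. Neither of these two papers recovers the latent variables on a prescribed scale, which is the issue here. Our final projection resembles that of Fan et al. (2016), with a constructed covariate in place of an observed one. Our bias correction follows the idea of higher-order corrections computed on separate subsamples (Robins et al., 2008; Newey and Robins, 2018). Adaptation to an unknown density goes back to Stone (1975) and Bickel (1982). Montanari et al. (2018) obtain it in matrix denoising, where all entries share one noise density.

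The rest of the paper is organized as follows. Section 2 presents the model and the estimators. Section 3 states their asymptotic properties and the lower bounds. Section 4 concludes. All proofs are in the Appendix.

*Notations.* For a matrix $A$, we write $\|A\|$, $\|A\|_{op}$ and $\|A\|_\infty$ for the Frobenius norm, the operator norm and the largest absolute entry. If $A$ has $T$ rows, $\|A\|_T=\|A\|/\sqrt T$. For $n\times T$ matrices, $\langle A,B\rangle=(nT)^{-1}\sum_{i,t}A_{it}B_{it}$ and $\|A\|_2^2=\langle A,A\rangle$. The entrywise product is $A\circ B$, and scalar functions act on matrices entrywise. The symbol $\nabla$ denotes a Jacobian. The kernel $K$ is a symmetric $C^\infty$ density supported on $[-1,1]$, and $K_u^{(j)}$ is the $j$-th derivative of $K_u(x)=K(x/u)/u$.

## 2 The model and estimation

Section 2.1 presents the model. Section 2.2 defines the rate-optimal estimator, and Section 2.3 its efficient update.

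### 2.1 The modal factor model

We observe
$$X_{it}=\lambda_i'f_t+e_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{2.1}$$
where $f_t\in\mathcal F=[-1,1]^r$ and $r$ is known. The analysis is conditional on $F=(f_1,\dots,f_T)'$, and $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is nonrandom. The error $e_{it}$ has an unknown density $g_i(\cdot|f_t)$ with mode zero.

This is the MFM of Sun and Tu (2024), with conditional densities that depend on the date only through $f_t$. Conditional densities given $f_t$ have this form whenever the factors and errors are jointly stationary.

**Example 2.1.** Let $g_{i1}$ and $g_{i2}$ be skewed densities with three bounded derivatives and a nondegenerate global peak at zero. Let $\alpha_i:\mathcal F\to[0,1]$ be smooth, and put
$$g_i(e|f)=\alpha_i(f)g_{i1}(e)+\{1-\alpha_i(f)\}g_{i2}(e).$$
The conditional mode of $X_{it}$ is $\lambda_i'f_t$. Its conditional quantiles, and its mean if it exists, are in general nonlinear and unit-specific functions of $f_t$. Mean and quantile factor analysis therefore do not in general recover the space spanned by $F$.

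### 2.2 Estimating the factors

Let $\beta\ge2$ be the integer smoothness index and $L$ the constant in the assumptions of Section 3. Define
$$\tau_{NT}=\min\{N^{-2/7},(NT)^{-2\beta/(7\beta+2r)}\},\qquad h=\max\{\tau_{NT}^{1/2},N^{-0.251}\},\tag{2.2}$$
and set $k=h^{13/15}$, $\delta=h^{2/\beta}$, $a=N^{-1/7}$ and $a_0=N^{-1/(8r)}$. We also use a small fixed bandwidth $b$ and a large ball $\mathcal B\subset\mathbb R^r$ centered at zero. Both depend only on $r$ and $L$.

*Sample splitting.* Fix an integer $m\ge3$. Split the units at random into groups $G_1,G_2$ of size $\lfloor N/m\rfloor$ and a remainder $G_3$. Split the dates into four consecutive blocks of nearly equal length. Blocks 1 and 3 are called *opposite*, and so are blocks 2 and 4.

Let $\ell=\lceil\log^2N\rceil$, or $\ell=0$ if the errors are known to be serially independent. Mark each pair $(i,t)$, $t\ge1-\ell$, independently with probability $1/(\ell+1)$. Retain a marked pair if the preceding $\ell$ dates of that unit are unmarked. Assign the retained pairs independently and uniformly to $3R+6$ folds, where $R=\lceil\log_2(5r)\rceil$.

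A pair lies in a given fold with probability $\pi\asymp1/(\ell+1)$. The *mask* of the fold is the matrix $M$ equal to $1/\pi$ on the fold and zero elsewhere. Each operation below takes a fold that has not been used before, and $M$ denotes its mask.

Two operations are applied repeatedly to the rows in $G_1$.

*Refitting a matrix $\check C$.* Write its best rank-$r$ approximation as $\check\Lambda\check F'$ with $\check F'\check F/T=I_r$. Project the rows of $\check\Lambda$ and $\check F$ onto $\mathcal B$. Then compute
$$\tilde\lambda_i=\arg\max_\lambda\sum_tM_{it}K_a(X_{it}-\lambda'\check f_t),\qquad \tilde f_t=\arg\max_f\sum_iM_{it}K_a(X_{it}-\check\lambda_i'f),\tag{2.3}$$
both over the grid $\mathcal B\cap N^{-1}\mathbb Z^r$. We call $(\tilde\Lambda,\tilde F)$ a *pilot* and put $\tilde C=\tilde\Lambda\tilde F'$.

*The Newton operator of a pilot.* For a bandwidth $u$, let
$$S_u=-M\circ K_u^{(1)}(X-\tilde C),\qquad \hat W_u=-M\circ K_u^{(2)}(X-\tilde C).$$
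Let $\mathcal V$ be the linear space of all matrices of the form $A\tilde F'+\tilde\Lambda B'$, and define
$$\|D\|_\star=\sup\{\langle U,D\circ V\rangle:\ U,V\in\mathcal V,\ \|U\|_2=\|V\|_2=1\}.$$
Let $\bar W$ minimize $\|\bar W-\hat W_a\|_\star$, to within $1/N$, over matrices with entries in $[1/L,L]$. For any matrix $D$, let $\mathcal RD$ be the unique element of $\mathcal V$ such that
$$\langle U,\bar W\circ\mathcal RD\rangle=\langle U,D\rangle\quad\text{for all }U\in\mathcal V.\tag{2.4}$$

**The calibration algorithm.** Steps 1–3 use $G_1$, and Step 4 uses $G_2$.

**Step 1.** For each $x\in a_0\mathbb Z$ with $|x|\le rL+1$, let $\hat P^x$ be the best approximation of $M\circ K_{a_0}(X-x)$ of rank $\lceil N^{1/4}\rceil$. Put $\check C_{it}=\arg\max_x\hat P^x_{it}$.

**Step 2.** Refit $\check C$. Then repeat $R$ times: form the Newton operator of the current pilot, and refit $\tilde C+\mathcal RS_a$.

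**Step 3.** Form the Newton operator of the final pilot. Using one new fold for $S_k$, and another for both $S_h$ and $\hat W_k$, compute
$$V_1=\mathcal RS_k,\qquad V_2=V_1+\mathcal R(S_h-\hat W_k\circ V_1),\qquad Y=(\tilde C+V_2)'\tilde\Lambda(\tilde\Lambda'\tilde\Lambda)^{-1}.\tag{2.5}$$

**Step 4.** Partition $\mathbb R^r$ into cubes of side $\delta$. A *cell* $Q$ is a nonempty set consisting of all dates of one block whose $\tilde f_t$ lie in one cube. Let $z_Q$ be the value of $\tilde f_t$ at the first date of $Q$. For $i\in G_2$, compute $\tilde\lambda_{iQ}$ as in (2.3), with regressors $\tilde f_t$ and only the dates of the block opposite to $Q$. Put
$$Z_t=-\frac1{|G_2|}\sum_{i\in G_2}\tilde\lambda_{iQ}K_b^{(1)}(X_{it}-\tilde\lambda_{iQ}'z_Q),\qquad t\in Q.\tag{2.6}$$

**Step 5.** Within each cell, regress the rows of $Y$ on all monomials in $Z_t$ of degree at most $\beta-1$. With $\Pi$ denoting the resulting $T\times T$ orthogonal projection, the estimator is $\hat F=\Pi Y$.

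If a required inverse does not exist, the estimator is set to zero.

**Remark 2.1.**

(i) The rows of $Y$ are noisy but almost unbiased for the factors. The statistics $Z_t$ have little noise, but they measure the factors on an unknown nonlinear scale. Step 5 uses the former to calibrate the latter.

(ii) The second correction in (2.5) is what allows three derivatives to suffice. The pilot has error $N^{-2/7}$, and the curvature is estimated with error $N^{-1/7}$. After a single Newton step the bias bound is thus $N^{-3/7}$, which exceeds $N^{-1/2}$.

(iii) The algorithm consists of singular value decompositions, searches over $O(N^r)$ points, linear least squares, and the computation of $\bar W$. The last is a semidefinite program, since $\|D\|_\star$ is the operator norm of a symmetric matrix that is linear in $D$. For fixed $r$, $\beta$ and $L$, the running time is polynomial in $N$ and $T$.

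### 2.3 The efficient update

The update estimates the score function of each unit in $G_3$. Fix a sequence $\psi_1,\psi_2,\dots$ of compactly supported $C^\infty$ maps $\mathbb R\to\mathbb R^r$ that is dense, in the uniform norm, among the compactly supported continuous maps. Let $\mathcal C_m$ be the class of functions on $\mathcal B$ whose derivatives of order at most two are bounded by a sufficiently large constant $L_m$.

Fix a block and $i\in G_3$. Let $\varphi$ be a coordinate of $\psi_j$ or the function $\|\psi_j\|^2$, with $j\le m$. Let $\hat\mu_{i,\varphi}$ be the least squares fit of $\varphi(X_{it})$ on $\tilde f_t$ over the opposite block, taken in a finite uniform net of $\mathcal C_m$ whose mesh tends to zero. For each cell $Q$ of the block, put
$$\hat\psi_{iQ}=\mathop{\arg\min}_{\psi\in\{\psi_1,\dots,\psi_m\}}\big\{\hat\mu_{i,\|\psi\|^2}(z_Q)-2\operatorname{tr}\nabla\hat\mu_{i,\psi}(z_Q)\big\},\qquad \hat{\mathcal I}_Q=\frac1{|G_3|}\sum_{i\in G_3}\nabla\hat\mu_{i,\hat\psi_{iQ}}(z_Q).\tag{2.7}$$
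The criterion estimates the squared distance from $\psi$ to the score, up to an additive constant, as in Cox (1985). Let $\hat U$ have rows $\hat U_t=\hat{\mathcal I}_Q^{-1}|G_3|^{-1}\sum_{i\in G_3}\hat\psi_{iQ}(X_{it})$, $t\in Q$. The updated estimator is
$$\hat F^e=\Pi Y+(I-\Pi)\hat U.\tag{2.8}$$

## 3 Asymptotic properties

This section establishes the minimax rate, the limit distribution of the updated estimator, and the validity of factor-augmented inference.

### 3.1 The minimax rate

**Assumption 1** (Factors and factor loadings). $N/L\le T\le N^L$, $\max_i\|\lambda_i\|\le L$, and $\Lambda'\Lambda/N\ge L^{-1}I_r$. For each block $\mathcal T$, $T^{-1}\sum_{t\in\mathcal T}f_tf_t'\ge L^{-1}I_r$.

**Assumption 2** (Dependence). Given $F$, the sequences $(e_{it})_t$ are independent across $i$. Each is absolutely regular, with coefficient at lag $j$ at most $Le^{-j/L}$.

**Assumption 3** (Conditional density). For all $i$, $e\in\mathbb R$ and $f\in\mathcal F$:

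(i) $g_i(0|f)-g_i(e|f)\ge L^{-1}\min\{e^2,1\}$;

(ii) $\partial_e^jg_i$ is continuous and bounded by $L$ for $0\le j\le3$;

(iii) $\partial_f^\alpha g_i$ for $|\alpha|\le\beta$, and $\partial_f\partial_e^jg_i$ for $j\le2$, are continuous and bounded by $L$.

Assumption 1 requires strong factors and allows them to be arbitrarily dependent over time. Assumption 2 uses absolute regularity where Sun and Tu (2024) use $\alpha$-mixing. Assumption 3 (i) and (ii) are their identification and smoothness conditions. The substantive addition is part (iii), and Theorem 3.2 (c) shows that some restriction across dates is necessary. The errors need not be unimodal, symmetric or integrable.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3, and $\mathcal P_0$ the subclass with serially independent errors.

**Theorem 3.1.** *Let $m$ be fixed. There is a random $r\times r$ matrix $H$, with $\|H\|+\|H^{-1}\|=O_p(1)$, such that*
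$$\|\hat F-FH'\|_T=O_p\big(N^{-1/2}+(\ell+1)\tau_{NT}\big).$$
*This holds uniformly over $\mathcal P$ with $\ell=\lceil\log^2N\rceil$, and uniformly over $\mathcal P_0$ with $\ell=0$.*

**Theorem 3.2.** *Let $L$ exceed a constant depending on $r$ and $\beta$. There is $c>0$ such that the following hold for large $N$ and all estimators $F^*\in\mathbb R^{T\times r}$ and $\Lambda^*\in\mathbb R^{N\times r}$, with minima over $r\times r$ matrices $A$.*

*(a)* $\ \sup_{\mathcal P_0}P\big\{\min_A\|F-F^*A\|_T\ge c(N^{-1/2}+\tau_{NT})\big\}\ge1/2$.

*(b)* $\ \sup_{\mathcal P_0}P\big\{\min_A\|\Lambda-\Lambda^*A\|/\sqrt N\ge cT^{-2/7}\big\}\ge1/2$.

*(c) If the error densities may depend freely on $(i,t)$, subject only to Assumption 3 (i) and (ii), then (a) holds with $N^{-2/7}$ in place of $\tau_{NT}$.*

**Remark 3.1.**

(i) The minimax rate over $\mathcal P_0$ is therefore exactly $N^{-1/2}+\tau_{NT}$. When $T\asymp N$, it takes the following values.

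| Smoothness in the factors | Minimax rate |
|---|---|
| $\beta\ge2r$ | $N^{-1/2}$ |
| $2r/7<\beta<2r$ | $N^{-4\beta/(7\beta+2r)}$ |
| $\beta\le2r/7$ | $N^{-2/7}$ |

(ii) In Example 2.1, suppose the weights $\alpha_i$ have uniformly bounded derivatives up to order $2r+1$. Then the rate is $N^{-1/2}$, even under serial dependence, although the densities have only three derivatives in $e$.

(iii) When $T\asymp N$, part (b) matches the loading rate of Sun and Tu (2024). Factors and loadings thus have different optimal rates, although the kernel criterion treats them symmetrically.

### 3.2 Asymptotic normality

Let $p_i(x|f)=g_i(x-\lambda_i'f|f)$ be the density of $X_{it}$ when $f_t=f$. Define
$$s_i(x|f)=\partial_f\log p_i(x|f),\qquad \mathcal I(f)=\frac1N\sum_{i=1}^N\int s_is_i'\,p_i(x|f)\,dx,\qquad \zeta_t=\mathcal I(f_t)^{-1}\frac1N\sum_{i=1}^Ns_i(X_{it}|f_t).$$

**Assumption 4** (Scores and support).

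(i) $g_i>0$ and $\int\|s_i(x|f)\|^3p_i(x|f)\,dx\le L$ for all $i$ and $f$.

(ii) There is a positive function $\varpi$ with the following two properties for each $\epsilon\in(0,1)$. First, $\int_{|e|>1/\varpi(\epsilon)}g_i(e|f)\,de\le\epsilon$ for all $i$ and $f$. Second, if $T\ge1/\varpi(\epsilon)$, every ball of radius $\epsilon$ centered in $\mathcal F$ contains $f_t$ for at least $\varpi(\epsilon)T$ dates of each block.

Part (i) restricts the scores and not the errors, so Cauchy tails are allowed. Part (ii) says that the errors are uniformly tight and that the factors fill out $\mathcal F$. The latter holds for almost every path of a stationary ergodic process with support $\mathcal F$.

**Theorem 3.3.** *Suppose Assumptions 1–4 hold and $(\ell+1)\tau_{NT}=o(N^{-1/2})$. There is a sequence $m=m_N\to\infty$, not depending on the particular model, such that for a random matrix $H$ as in Theorem 3.1,*
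$$\frac NT\sum_{t=1}^T\|H^{-1}\hat f^e_t-f_t-\zeta_t\|^2\overset{p}{\to}0.\tag{3.1}$$
*Moreover, there are nonrandom sets of $T-o(T)$ dates on which, uniformly in $t$,*
$$\sqrt N\,\mathcal I(f_t)^{1/2}(H^{-1}\hat f_t^e-f_t)\overset{d}{\to}\mathcal N(0,I_r),\qquad N(\hat f^e_t-Hf_t)'\hat{\mathcal I}_Q(\hat f^e_t-Hf_t)\overset{d}{\to}\chi^2_r,$$
*where $Q$ is the cell containing $t$.*

**Remark 3.2.**

(i) When $T\asymp N$, the rate condition is equivalent to $\beta>2r$.

(ii) If all $\lambda_i$ and $g_i$ were known, the Cramér–Rao bound for estimating $f_t$ from the $t$-th cross section would be $\mathcal I(f_t)^{-1}/N$, the variance of $\zeta_t$. With serially independent errors, the other dates carry no further information about the parameter $f_t$. Not knowing the $N$ loadings and the $N$ conditional densities then has no first-order cost.

### 3.3 Factor-augmented regressions

Consider $y_{t+1}=\theta'v_t+\epsilon_{t+1}$, where $v_t=(f_t',x_t')'$ and $x_t$ is observed. Let $\hat\theta^o$ be the infeasible least squares estimator, and $\hat\theta$ the one that uses $\hat f^e_t$ in place of $f_t$.

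**Theorem 3.4.** *Suppose the conditions of Theorem 3.3 hold, $T\asymp N$, and $(x_t,\epsilon_{t+1})_t$ is independent of $(e_{it})_{i,t}$ given $F$. Suppose also that $T^{-1}\sum_tv_tv_t'$ has a positive definite probability limit, and that $T^{-1}\sum_t\epsilon_{t+1}^2$ and $T^{-1/2}\sum_tv_t\epsilon_{t+1}$ are $O_p(1)$. Then*
$$\sqrt T\,\{\operatorname{diag}(H',I)\hat\theta-\hat\theta^o\}\overset{p}{\to}0.$$

## 4 Conclusions

This paper determines how accurately modal factors can be estimated when the error densities vary smoothly with the factors. With enough smoothness or enough dates, they are root-$N$ estimable in polynomial time, attain the oracle information bound, and can be used as regressors without correction.

Several questions remain. First, the upper bounds require $T\gtrsim N$, and the rate for much wider panels is not determined here. Second, the normal limit may fail on a vanishing fraction of dates. Third, the tuning uses $\beta$ and $L$, and the sample splitting is designed for the proofs. We have not studied finite sample performance.

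## Appendix

All bounds are uniform over the model class, and "w.p.a.1" means with probability approaching one. We write $\tilde O(x)$ for a quantity bounded w.p.a.1 by $x$ times a fixed power of $\log N$. The integer $m$ is fixed until the end of Appendix C. Constants may depend on $m$ unless stated otherwise.

Put $C_{it}=\lambda_i'f_t$ and $W_{it}=-\partial_e^2g_i(0|f_t)$. Assumption 3 gives $\partial_eg_i(0|f)=0$ and $W_{it}\in[1/L,L]$. For a compactly supported $C^\infty$ function $\varphi$, the map
$$f\mapsto\int\varphi(e+\lambda_i'f)g_i(e|f)\,de\tag{$*$}$$
has derivatives up to order $\beta$. Their bounds depend on $\varphi$ only through the $L^1$ norms of its derivatives.

By Hoeffding's inequality for sampling without replacement, $|G_j|^{-1}\sum_{i\in G_j}\lambda_i\lambda_i'\ge(2L)^{-1}I_r$ w.p.a.1. We condition on such groups.

The retained dates of a unit are more than $\ell$ apart. Given the masks, absolute regularity puts the joint law of all retained observations within total variation distance $NTLe^{-\ell/L}=o(1)$ of the product of its marginals. On $\mathcal P_0$ the two laws coincide. Similarly, the data in two opposite blocks are within $o(1)$ of being independent. We use these product laws whenever a probability statement involves only such observations.

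## A Proof of Theorem 3.1

We use the scalar and matrix Bernstein inequalities (Tropp, 2012, Theorem 1.6) in the following form. Let $D$ have order $N$ rows and $T$ columns. Suppose its entries are centered, bounded by $B$, have variance at most $\sigma^2$, and are independent within each residue class of $t$ modulo $\ell+1$. Then, for fixed bounded weights $u_t$ and $v_i$,
$$\max_i\Big|\frac1T\sum_tD_{it}u_t\Big|+\max_t\Big|\frac1N\sum_iD_{it}v_i\Big|+\frac{\|D\|_{op}}{\sqrt{NT}}=\tilde O\Big(\frac\sigma{\sqrt N}+\frac BN\Big).\tag{A.1}$$
The failure probability is smaller than any power of $N$.

The masks have this independence property, with $EM_{it}=1$ and $M_{it}=\tilde O(1)$. Hence w.p.a.1 all the matrices $T^{-1}\sum_{t\in\mathcal T}M_{it}f_tf_t'$ and $|G_1|^{-1}\sum_{i\in G_1}M_{it}\lambda_i\lambda_i'$ have eigenvalues bounded away from zero. In Lemmas A.1–A.4, matrices are restricted to the rows in $G_1$.

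**Lemma A.1.** *In Step 1, $\|\check C-C\|_2=\tilde O(N^{-1/(16r)})$.*

**Proof of Lemma A.1.** We use low-rank approximation of Lipschitz arrays, as in Chatterjee (2015). Put $q=\lceil N^{1/4}\rceil$ and $P^x_{it}=g_i(x-C_{it}|f_t)$. This is a Lipschitz function of $f_t$. Partitioning $\mathcal F$ into at most $q$ cubes gives a matrix $P_q^x$ of rank at most $q$ with $\|P^x-P^x_q\|_\infty\lesssim q^{-1/r}\le a_0^2$.

The kernel bias is also $O(a_0^2)$. So $M\circ K_{a_0}(X-x)=P_q^x+B^x+D^x$, where $\|B^x\|_\infty\lesssim a_0^2$ and $D^x$ is centered with entries $\tilde O(1/a_0)$. Optimality of $\hat P^x$ gives
$$\|\hat P^x-P^x_q\|_2^2\le2\langle\hat P^x-P_q^x,B^x+D^x\rangle.$$
The difference $\hat P^x-P_q^x$ has rank at most $2q$. By (A.1), uniformly in $x$,
$$\|\hat P^x-P^x\|_2\lesssim a_0^2+\sqrt q\,\|D^x\|_{op}/\sqrt{NT}=\tilde O(a_0^2+N^{-3/8}/a_0)=\tilde O(a_0^2).$$
Compare $\check C_{it}$ with the grid point nearest to $C_{it}$. Assumption 3 yields
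$$(\check C_{it}-C_{it})^2\lesssim a_0^2+\sum_x|\hat P^x_{it}-P^x_{it}|.$$
There are $O(1/a_0)$ grid points, so averaging gives $\|\check C-C\|_2^2=\tilde O(a_0)$. ∎

Below, $\rho=N^{-\kappa}$ with $0<\kappa\le2/7$. A pilot *has accuracy $\rho$* if w.p.a.1 there is a matrix $H$, with $\|H\|+\|H^{-1}\|$ bounded in terms of $r$ and $L$ only, such that
$$\max_i\|H'\tilde\lambda_i-\lambda_i\|+\max_t\|\tilde f_t-Hf_t\|=\tilde O(\rho).\tag{A.2}$$

**Lemma A.2.** *If $\|\check C-C\|_2=\tilde O(\rho)$, then refitting $\check C$ gives a pilot of accuracy $\rho$. If the final pilot has accuracy $\rho$, then $\max_{i,Q}\|H'\tilde\lambda_{iQ}-\lambda_i\|=\tilde O(\rho)$ in Step 4.*

**Proof of Lemma A.2.** Before the rows are projected, $\|\check\Lambda\check F'-C\|_2\le2\|\check C-C\|_2$. Multiplying by $\check F/T$ gives
$$\|\check\Lambda-\Lambda F'\check F/T\|/\sqrt N=\tilde O(\rho).$$
By Weyl's inequality, the singular values of $\check\Lambda/\sqrt{|G_1|}$ are bounded away from zero. Hence the bounded matrix $F'\check F/T$ has a bounded inverse $H$. The identity
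$$\check\Lambda(\check F-FH')'=(\check\Lambda\check F'-C)+(\Lambda H^{-1}-\check\Lambda)HF'$$
then gives $\|\check F-FH'\|_T=\tilde O(\rho)$. We take $\mathcal B$ large enough to contain $H\mathcal F$ and all $(H')^{-1}\lambda_i$ with a margin of one. Projection onto $\mathcal B$ can then only reduce these errors.

Fix $i$, and condition on the masks and the earlier folds. Put $d_t=\lambda'\check f_t-C_{it}$ and
$$d(\lambda)^2=\frac1T\sum_tM_{it}d_t^2,\qquad \Xi(\lambda)=\frac1T\sum_tM_{it}\{K_a(e_{it})-K_a(e_{it}-d_t)\}.$$
For $g=g_i(\cdot|f_t)$, the derivative of $K_a*g-g$ is uniformly $O(a^2)$. The term in braces therefore has mean $g(0)-g(d_t)+O(a^2|d_t|)$. Here $g(0)-g(d_t)\asymp d_t^2$, because $d_t$ is bounded. The same term has variance $O(d_t^2/a^3)$ and is bounded by $O(1/a)$.

Bernstein's inequality gives $|\Xi-E\Xi|=\tilde O\{d(\lambda)N^{-2/7}+N^{-6/7}\}$, uniformly in $i$ and over the grid. Thus, for constants $c_1,c_2>0$,
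$$c_1d(\lambda)^2-\tilde O(N^{-4/7})\le\Xi(\lambda)\le c_2d(\lambda)^2+\tilde O(N^{-4/7}).$$
The grid point nearest to $(H')^{-1}\lambda_i$ has $d(\lambda)=\tilde O(\rho)$. Since $\tilde\lambda_i$ minimizes $\Xi$, also $d(\tilde\lambda_i)=\tilde O(\rho)$. Now
$$d_t=(H'\lambda-\lambda_i)'f_t+\lambda'(\check f_t-Hf_t),$$
so the lower bound on the masked Gram matrices gives $\|H'\tilde\lambda_i-\lambda_i\|=\tilde O(\rho)$.

Interchanging rows and columns gives the bound for $\tilde f_t$. Restricting the sums to one block gives the bound for $\tilde\lambda_{iQ}$. ∎

For a pilot of accuracy $\rho$, put $\Delta=C-\tilde C$ and
$$\Delta_0=(\Lambda H^{-1}-\tilde\Lambda)\tilde F'+\tilde\Lambda(FH'-\tilde F)'\in\mathcal V.$$
Then $\|\Delta\|_\infty=\tilde O(\rho)$ and $\|\Delta-\Delta_0\|_\infty=\tilde O(\rho^2)$.

In what follows, moments over a new fold are conditional on all masks and all earlier folds. Integration by parts gives
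$$-EK_u^{(1)}(e_{it}+\Delta_{it})=(K_u*g^{(1)})(-\Delta_{it}),\qquad EK_u^{(2)}(e_{it}+\Delta_{it})=(K_u*g^{(2)})(-\Delta_{it}).$$
By Taylor expansion and boundedness of the density,
$$\begin{aligned}ES_{u,it}&=M_{it}\{W_{it}\Delta_{it}+O(u^2+\Delta_{it}^2)\},& ES_{u,it}^2&\lesssim\pi^{-2}u^{-3},\\ E\hat W_{u,it}&=M_{it}\{W_{it}+O(u+|\Delta_{it}|)\},& E\hat W_{u,it}^2&\lesssim\pi^{-2}u^{-5}.\end{aligned}\tag{A.3}$$

**Lemma A.3.** *For a pilot of accuracy $\rho$, the following hold w.p.a.1.*

*(i) $\mathcal R$ is self-adjoint, $\|\mathcal RD\|_2\le L\|D\|_2$, and $\|\mathcal RD\|_\infty\lesssim\|D\|_\infty$.*

*(ii) For every mask and all $V\in\mathcal V$, $\|V-\mathcal R(M\circ W\circ V)\|_2=\tilde O(N^{-1/7}+\rho)\|V\|_2$.*

*(iii) If $V=\mathcal RS_u$ is computed on a new fold, then*
$$\|EV-\Delta_0\|_2=\tilde O(\rho N^{-1/7}+\rho^2+u^2),\qquad \|EV\|_\infty=\tilde O(\rho+u^2),$$
$$\operatorname{Var}\langle D,V\rangle=\tilde O\Big(\frac{\|D\|_2^2}{NTu^3}\Big),\qquad \max_{i,t}\operatorname{Var}(V_{it})=\tilde O\Big(\frac1{Nu^3}\Big).$$

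**Proof of Lemma A.3.** Write $U\in\mathcal V$ as $A\tilde F'+\tilde\Lambda B'$, with $A=U\tilde F(\tilde F'\tilde F)^{-1}$ and $B=(U-A\tilde F')'\tilde\Lambda(\tilde\Lambda'\tilde\Lambda)^{-1}$. By (A.2),
$$\|A\|^2/N+\|B\|^2/T\lesssim\|U\|_2^2,\qquad\text{and hence}\qquad\|U\|_\infty\lesssim\sqrt T\,\|U\|_2.\tag{A.4}$$

(i) By (2.4), $\langle D_1,\mathcal RD_2\rangle=\langle\mathcal RD_1,\bar W\circ\mathcal RD_2\rangle$. This proves self-adjointness, and also
$$\|\mathcal RD\|_2^2\le L\langle D,\mathcal RD\rangle,\tag{A.5}$$
which gives the first bound. Now represent $\mathcal RD$ as in (A.4), with rows $A_i$ and $B_t$. Testing (2.4) against matrices supported on row $i$ gives
$$\Big(\frac1T\sum_t\bar W_{it}\tilde f_t\tilde f_t'\Big)A_i=\frac1T\sum_t(D_{it}-\bar W_{it}\tilde\lambda_i'B_t)\tilde f_t.$$
So $\|A_i\|\lesssim\|D\|_\infty+\|B\|_T\lesssim\|D\|_\infty$. The same argument bounds each $\|B_t\|$, which proves the second bound.

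(ii) Expanding both arguments of $\langle U,D\circ V\rangle$ and using (A.4),
$$\|D\|_\star\lesssim\max_i\Big\|\frac1T\sum_tD_{it}\tilde f_t\tilde f_t'\Big\|+\max_t\Big\|\frac1N\sum_iD_{it}\tilde\lambda_i\tilde\lambda_i'\Big\|+\frac{\|D\|_{op}}{\sqrt{NT}}.$$
The last term bounds the cross products, because the pilot has bounded rows.

First take $D=(M-1)\circ W$. Replace $\tilde f_t$ and $\tilde\lambda_i$ by $Hf_t$ and $(H')^{-1}\lambda_i$, at cost $\tilde O(\rho)$. After $H$ is factored out, the weights are nonrandom, and (A.1) gives $\|(M-1)\circ W\|_\star=\tilde O(\rho)$.

Next take $D=\hat W_a-E\hat W_a$. Apply (A.1) conditionally, with $\sigma=\tilde O(a^{-5/2})$ and $B=\tilde O(a^{-3})$, to get $\|D\|_\star=\tilde O(N^{-1/7})$.

Since $\|\cdot\|_\star\le\|\cdot\|_\infty$, these two bounds and (A.3) give $\|\hat W_a-W\|_\star=\tilde O(N^{-1/7}+\rho)$. The matrix $W$ is feasible in the definition of $\bar W$. Hence $\|\bar W-M\circ W\|_\star=\tilde O(N^{-1/7}+\rho)$ for every mask. Finally,
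$$V-\mathcal R(M\circ W\circ V)=\mathcal R\{(\bar W-M\circ W)\circ V\},$$
and (A.5) proves the claim.

(iii) The bounds on $EV$ follow from (A.3), (i) and (ii). By independence,
$$\operatorname{Var}\langle D,V\rangle=\operatorname{Var}\langle\mathcal RD,S_u\rangle\lesssim\frac{\|\mathcal RD\|_2^2}{\pi^2NTu^3}.$$
If $D$ represents evaluation at $(i,t)$, then (A.4) and (A.5) give $\|\mathcal RD\|_2\lesssim\sqrt T$. This proves the entrywise bound. ∎

**Lemma A.4.** *The final pilot has accuracy $N^{-2/7}$, with $H=(\tilde\Lambda'\tilde\Lambda)^{-1}\tilde\Lambda'\Lambda$. With moments taken over the two folds in (2.5), w.p.a.1,*
$$\|EY-FH'\|_T\lesssim\frac{h^2}\pi,\qquad E\|(Y-EY)'v\|^2\lesssim\frac1{\pi^2Nh^3}\quad\text{for all unit vectors }v\in\mathbb R^T.$$

**Proof of Lemma A.4.** By Lemma A.3 (iii) and Markov's inequality, a pilot of accuracy $\rho$ satisfies $\|\tilde C+\mathcal RS_a-C\|_2=\tilde O(\rho^2+N^{-2/7})$. By Lemmas A.1 and A.2, the exponent $\kappa$ starts at $1/(16r)$ and doubles in each round until it reaches $2/7$. This takes at most $R$ rounds. The stated $H$ differs from the one in (A.2) by $\tilde O(N^{-2/7})$, so it satisfies (A.2) as well.

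Now let $\rho=N^{-2/7}$ and $h=N^{-\gamma}$, so that $1/7\le\gamma\le0.251$ and $\rho\le k$. We have $k=h^{13/15}$ and $0.251<\min\{30/119,15/59\}$. Comparing exponents shows that, for some $c>0$,
$$\rho^2+N^{-1/7}k^2+k\rho+k^3\lesssim N^{-c}h^2,\qquad k^{-3}+k^{-5}\rho^2+N^{-1}k^{-8}\lesssim N^{-c}h^{-3}.\tag{A.6}$$
The two fractions come from the terms $k\rho$ and $N^{-1}k^{-8}$.

*Bias.* Since $\hat W_k$ and $V_1$ are independent, (A.3) gives
$$EV_2-\Delta_0=(EV_1-\Delta_0)-\mathcal R\{M\circ W\circ(EV_1-\Delta_0)\}+\mathcal RD_0,$$
where $\|D_0\|_\infty\le O(h^2/\pi)+\tilde O(\rho^2+k\|EV_1\|_\infty)$. Lemma A.3 and (A.6) yield
$$\|EV_2-\Delta\|_2\le O(h^2/\pi)+\tilde O\{N^{-1/7}(N^{-3/7}+k^2)+\rho^2+k(\rho+k^2)\}\lesssim h^2/\pi.$$

*Variance.* Let $\|D\|_2=1$. By (A.3),
$$E\operatorname{Var}(\langle D,V_2\rangle|V_1)\lesssim\frac{h^{-3}+k^{-5}\max_{i,t}EV_{1,it}^2}{\pi^2NT}.$$
By Lemma A.3 (iii), $\max_{i,t}EV_{1,it}^2=\tilde O(\rho^2+k^4+N^{-1}k^{-3})$.

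Further, $E(\langle D,V_2\rangle|V_1)$ equals a constant plus $\langle D-E\hat W_k\circ\mathcal RD,V_1\rangle$. Its variance is $\tilde O\{1/(NTk^3)\}$ by the same lemma. With (A.6), it follows that for every $D$,
$$\operatorname{Var}\langle D,V_2\rangle\lesssim\frac{\|D\|_2^2}{\pi^2NTh^3}.$$

Finally, $Y-FH'=(V_2-\Delta)'\tilde\Lambda(\tilde\Lambda'\tilde\Lambda)^{-1}$, and $\|\tilde\Lambda(\tilde\Lambda'\tilde\Lambda)^{-1}\|\lesssim N^{-1/2}$. This gives the bias bound. Each coordinate of $Y'v$ is a constant plus $\langle D,V_2\rangle$ with $\|D\|_2^2\lesssim T$, which gives the variance bound. ∎

Let $f_Q$ be the true factor at the first date of the cell $Q$.

**Lemma A.5.** *Let $v_Q:\mathcal F\to\mathbb R^r$ be possibly random maps whose derivatives up to order $\beta$ are bounded by a constant. Let $\bar v=\max_Q\|\nabla v_Q(f_Q)\|$, and let $v$ be the matrix with rows $v_Q(f_t)$, $t\in Q$. Then*
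$$\|(I-\Pi)v\|_T=O_p(h^2)+(\bar v+\delta+N^{-1/2})\,O_p(N^{-1/2}).$$

**Proof of Lemma A.5.** Fix a block. Condition on the masks, the pilot and the opposite block. Then $Z_t=\Gamma_Q(f_t)+\nu_t$, where
$$\Gamma_Q(f)=\frac1{|G_2|}\sum_{i\in G_2}\tilde\lambda_{iQ}\int K(x)\,\partial_eg_i(\tilde\lambda_{iQ}'z_Q-\lambda_i'f+bx\,|\,f)\,dx.$$
The noise $\nu_t$ is an average of bounded, independent, centered vectors. Hence $T^{-1}\sum_t\|\nu_t\|^j=O_p(N^{-j/2})$ for $j=2,4$. Since $b$ is fixed, $(*)$ shows that $\Gamma_Q$ has bounded derivatives up to order $\beta$.

Differentiating the identity $\partial_eg_i(0|f)=0$ gives $\partial_f\partial_eg_i(0|f)=0$. By Assumption 3 (iii), it follows that $\|\partial_f\partial_eg_i(e|f)\|\lesssim|e|$. Also, $\tilde\lambda_{iQ}'z_Q-\lambda_i'f_Q=o_p(1)$ uniformly, by Lemma A.2. Therefore
$$\nabla\Gamma_Q(f_Q)=(H')^{-1}\frac1{|G_2|}\sum_{i\in G_2}\{-\partial_e^2g_i(0|f_Q)\}\lambda_i\lambda_i'+O(b)+o_p(1).\tag{A.7}$$
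The average is at least $(2L^2)^{-1}I_r$. For small $b$, the Jacobians thus have uniformly bounded inverses w.p.a.1.

Let $\Gamma_Q^*$ and $v_Q^*$ be the Taylor polynomials of $\Gamma_Q$ and $v_Q$ of degree $\beta-1$ at $f_Q$. Let $P_Q$ be the Taylor polynomial of the same degree, at $\Gamma_Q(f_Q)$, of $z\mapsto v_Q^*\{(\Gamma^*_Q)^{-1}(z)\}$, where the inverse is the local one. Its coefficients are bounded, and $\|\nabla P_Q\{\Gamma_Q(f_Q)\}\|\lesssim\bar v$. The map $P_Q(\Gamma_Q(\cdot))-v_Q$ vanishes at $f_Q$, together with its derivatives of order less than $\beta$.

Since $\delta\ge h\ge N^{-0.251}$, (A.2) gives $\|f_t-f_Q\|\lesssim\delta$ for $t\in Q$. Taylor's theorem now yields
$$\|P_Q(Z_t)-v_Q(f_t)\|\lesssim\delta^\beta+(\bar v+\delta+\|\nu_t\|)\|\nu_t\|.$$
The matrix with rows $P_Q(Z_t)$ is left unchanged by $\Pi$, and $\delta^\beta=h^2$. The claim follows. ∎

**Proof of Theorem 3.1.** There are $O(\delta^{-r})$ cells. Since $h^2\ge\tau_{NT}$,
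$$\operatorname{rank}\Pi\lesssim\min\{T,h^{-2r/\beta}\}\le NTh^7.\tag{A.8}$$
Given the masks and the earlier folds, $\Pi$ is independent of the two folds in (2.5). Applying Lemma A.4 to an orthonormal basis of its range gives
$$\|\Pi(Y-FH')\|_T=O_p\Big(\frac{h^2}\pi+\frac1\pi\sqrt{\frac{\operatorname{rank}\Pi}{NTh^3}}\Big)=O_p\{(\ell+1)h^2\}.\tag{A.9}$$
Lemma A.5 with $v_Q(f)=Hf$ gives $\|(I-\Pi)FH'\|_T=O_p(h^2+N^{-1/2})$. The theorem follows, because $h^2\le\tau_{NT}+N^{-0.502}$. ∎

## B Proof of Theorem 3.2

**Lemma B.1.** *Let $P_\omega$, $\omega\in\{0,1\}^n$, be laws with $\mathrm{KL}(P_\omega,P_0)\le n/10$. Let $x_\omega=x_0+\epsilon\omega\in\mathbb R^n$. If $n$ exceeds a constant depending on $r$, then every data-dependent subspace $S$ of dimension at most $r$ satisfies*
$$\max_\omega P_\omega\{\operatorname{dist}(x_\omega,S)>\epsilon\sqrt n/20\}\ge1/2.$$

**Proof of Lemma B.1.** This is a list version of Fano's inequality. Let $\Omega_S$ be the set of $\omega$ within distance $\sqrt n/20$ of the affine space $(S-x_0)/\epsilon$. Their projections onto that space lie in a ball of radius $\sqrt n$, which is covered by $41^r$ balls of radius $\sqrt n/20$.

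Two elements of $\Omega_S$ that project into the same small ball differ in at most $n/25$ coordinates. A Hamming ball of that radius has at most $2^{n/4}$ points. So $|\Omega_S|\le41^r2^{n/4}\le2^{n/2}$.

Draw $\omega$ uniformly. If the data came from $P_0$ independently of $\omega$, the event $\{\omega\in\Omega_S\}$ would have probability at most $2^{-n/2}$. By the data processing inequality, its actual probability is at most $(n/10+\log2)/\{(n/2)\log2\}\le1/2$. ∎

**Proof of Theorem 3.2.** We use the local perturbation familiar from mode estimation (Has'minskii, 1979). Let $\phi$ be the standard normal density. Let $\vartheta$ be an odd $C^\infty$ function supported in $[-1,1]$, with $\vartheta^{(1)}(0)=1$. For small $u$ and $|v|\le u^2$, define
$$\phi_v(e)=\phi(e+v)-\phi^{(1)}(v)\,u\,\vartheta(e/u).$$
This is a positive density with $\phi_v^{(1)}(0)=0$. Moreover,
$$\sup_e|\phi_v^{(j)}-\phi^{(j)}|\lesssim u^2+u^{3-j}\quad(j\le3),\qquad \mathrm{KL}\{\phi_v(\cdot-v),\phi\}\lesssim v^2u^3\le u^7,\tag{B.1}$$
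where the second bound follows from the $\chi^2$ divergence. For small $u$, the density $\phi_v$ is strongly concave on $[-1/2,1/2]$ and uniformly close to $\phi$. It therefore satisfies Assumption 3 (i) and (ii), and so do its convex combinations with $\phi$.

Let $\iota_1,\dots,\iota_r$ be the unit vectors. For $2\le d\le(T/8)^{1/r}$, cut $\mathcal F$ into $d^r$ equal cubes with centers $z_j$. In the base model, $\lambda_i$ cycles through the unit vectors, $f_t=z_{j(t)}$ cycles through the centers, and the errors are independent standard normal. For large $L$, Assumption 1 holds in this model and in all the perturbations below. The constant $c_0>0$ will be chosen small.

(a) First take $d=2$ and $f_t=z_{j(t)}+c_0N^{-1/2}\omega_t\iota_1$, with normal errors. The divergence from the base model is at most $c_0^2T/2$. Apply Lemma B.1 to the first column of $F$, with $n=T$ and $S$ the column space of $F^*$. This gives the bound $N^{-1/2}$.

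Next take $u^2=c_0\tau_{NT}$, $d=\lfloor\min\{(T/8)^{1/r},\tau_{NT}^{-1/\beta}\}\rfloor$ and $n=d^r$. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, supported in $(-1,1)^r$ and equal to one on $[-1/2,1/2]^r$. Put $f_t=z_{j(t)}+u^2\omega_{j(t)}\iota_1$. For units with $\lambda_i=\iota_1$, put
$$g_i(e|f)=\phi(e)+\sum_{j=1}^n\omega_j\,\chi\{d(f-z_j)\}\,\{\phi_{u^2}(e)-\phi(e)\}.$$
The other units keep normal errors. By (B.1), the derivatives in Assumption 3 (iii) are of order at most $1+d^\beta u^2+du$. This is bounded, because $\beta\ge2$.

Since $du^2\le1/2$, the variable $X_{it}-\iota_1'z_{j(t)}$ of an affected unit has density $\phi_v(\cdot-v)$ with $v=u^2\omega_{j(t)}$. The total divergence is thus at most a constant times
$$NTu^7=c_0^{7/2}NT\tau_{NT}^{7/2}\le c_0^{7/2}\min\{T,\tau_{NT}^{-r/\beta}\}\lesssim c_0^{7/2}n.$$
Average the rows of $F^*$ over dates with the same $j(t)$, and let $S\subset\mathbb R^n$ be the column space of the result. Each center is used at least $T/(2n)$ times. With $x_\omega=(\iota_1'z_j+u^2\omega_j)_j$, Jensen's inequality gives
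$$\min_A\|F-F^*A\|_T^2\ge\operatorname{dist}(x_\omega,S)^2/(2n).$$
Lemma B.1 now gives the bound $\tau_{NT}$.

(b) Take $d=2$ and $u^2=c_0T^{-2/7}$. Add $u^2\omega_i\iota_1$ to $\lambda_i$, and let $g_i(\cdot|f)=\phi_v$ with $v=u^2\omega_i\iota_1'f$. Derivatives of $\partial_e^j\phi_v$ in $v$ are $O(1+u^{1-j})$, and each derivative in $f$ contributes a factor $u^2$. So Assumption 3 (iii) holds. The divergence is $O(NTu^7)=O(c_0^{7/2}N)$. Apply Lemma B.1 with $n=N$.

(c) Take $d=2$, $u^2=c_0N^{-2/7}$ and $f_t=z_{j(t)}+u^2\omega_t\iota_1$. Give $e_{it}$ the density $\phi_{u^2\omega_t}$ when $\lambda_i=\iota_1$. The divergence is $O(c_0^{7/2}T)$. Apply Lemma B.1 with $n=T$. ∎

## C Proofs of Theorems 3.3 and 3.4

Put $s_i^H=(H')^{-1}s_i$ and $\mathcal I_t^H=(H')^{-1}\mathcal I(f_t)H^{-1}$. Let $E_{i,f}$ denote integration against $p_i(\cdot|f)$, with scores evaluated at $f$. Recall that the bound on $\|H\|+\|H^{-1}\|$ does not depend on $m$.

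**Lemma C.1.** *We have $E_{i,f}s_i=0$, and the eigenvalues of $\mathcal I(f)$ are bounded away from zero and infinity. There are numbers $\eta_m\to0$ such that $\min_{j\le m}E_{i,f}\|\psi_j-s_i^H\|^2\le\eta_m$ for all $i$, all $f$, and all $H$ obeying this bound.*

**Proof of Lemma C.1.** By Assumption 4 and Hölder's inequality, $\int_{|x|>B}\|\partial_fp_i\|\,dx\to0$ uniformly as $B\to\infty$. We may therefore differentiate $\int p_i\,dx=1$, which gives $E_{i,f}s_i=0$.

The upper bound on $\mathcal I(f)$ follows from Assumption 4 (i). For the lower bound, take $\varphi=-K_b^{(1)}(\cdot-\lambda_i'f)$. The calculation behind (A.7) gives
$$E_{i,f}(\varphi s_i)=-\partial_e^2g_i(0|f)\lambda_i+O(b),\qquad E_{i,f}\varphi^2\lesssim b^{-3}.$$
For small fixed $b$, the Cauchy–Schwarz inequality and Assumption 1 give $v'\mathcal I(f)v\gtrsim b^3$ for all unit vectors $v$.

For the last claim, let $\chi$ be a cutoff as in Appendix B, now on $\mathbb R$. For $\epsilon>0$, define
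$$s_{i,\epsilon}(x)=\frac{\chi(\epsilon x)\,\partial_fp_i(x|f)}{p_i(x|f)+\epsilon^2}=\{1-q(x)\}s_i(x|f),\qquad q(x)=1-\frac{\chi(\epsilon x)p_i(x|f)}{p_i(x|f)+\epsilon^2}.$$
Here $0\le q\le1$, and
$$E_{i,f}q\le\epsilon+\int_{|x|>1/(2\epsilon)}p_i(x|f)\,dx\to0$$
uniformly as $\epsilon\to0$. Hölder's inequality gives $E_{i,f}\|s_{i,\epsilon}-s_i\|^2\le L^{2/3}(E_{i,f}q)^{1/3}$.

For fixed $\epsilon$, the functions $(H')^{-1}s_{i,\epsilon}$ are uniformly bounded, uniformly Lipschitz, and supported in a common interval. By the Arzelà–Ascoli theorem, finitely many of the $\psi_j$ approximate all of them uniformly to any given accuracy. ∎

Fix a block. For $z\in H\mathcal F$, let $\mu_{i,\varphi}(z)=E_{i,H^{-1}z}\varphi$. Let $\epsilon_i$ be the supremum of
$$|\hat\mu_{i,\varphi}-\mu_{i,\varphi}|+\|\nabla\hat\mu_{i,\varphi}-\nabla\mu_{i,\varphi}\|$$
over $H\mathcal F$ and over the finitely many $\varphi$ used in Section 2.3.

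**Lemma C.2.** *For fixed $m$, $|G_3|^{-1}\sum_{i\in G_3}\epsilon_i=o_p(1)$.*

**Proof of Lemma C.2.** Condition on a pilot satisfying (A.2). By $(*)$ and the extension theorem for $C^2$ functions on a cube, $\mu=\mu_{i,\varphi}$ extends to an element of $\mathcal C_m$ when $L_m$ is large. Write $\varphi(X_{it})=\mu(\tilde f_t)+o(1)+u_t$, where the $u_t$ are bounded, centered and geometrically mixing. With sums over the opposite block, the least squares property gives
$$\frac1T\sum_t(\hat\mu-\mu)^2(\tilde f_t)\le2\sup_{\nu\in\mathcal C_m}\Big|\frac1T\sum_tu_t(\nu-\mu)(\tilde f_t)\Big|+o(1).$$
For each $\nu$, the average has variance $O(1/T)$. Since $\mathcal C_m$ is totally bounded in the uniform norm, the right side is $o_p(1)$.

The function $\hat\mu-\mu$ is Lipschitz. Assumption 4 (ii) and (A.2) therefore imply that it tends to zero uniformly on $H\mathcal F$. Its second derivatives are bounded, so difference quotients along the edge directions of $H\mathcal F$ show the same for its gradient. As $\epsilon_i$ is bounded, $\max_iE\epsilon_i\to0$. Markov's inequality completes the proof. ∎

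**Proof of Theorem 3.3.** Fix a large $m$. Since $\Pi$ acts separately on the four blocks, it suffices to treat one of them.

Differentiation under the integral gives $\nabla\mu_{i,\psi}(Hf)=E_{i,f}\{\psi(s_i^H)'\}$. Consequently,
$$\mu_{i,\|\psi\|^2}(Hf)-2\operatorname{tr}\nabla\mu_{i,\psi}(Hf)=E_{i,f}\|\psi-s_i^H\|^2-E_{i,f}\|s_i^H\|^2.$$
We have $z_Q-Hf_t=o_p(1)$ uniformly over $Q$ and $t\in Q$. So (2.7) and Lemmas C.1 and C.2 give, uniformly over the same range,
$$\frac1{|G_3|}\sum_{i\in G_3}E_{i,f_t}\|\hat\psi_{iQ}-s_i^H\|^2\le\eta_m+o_p(1),\qquad\|\hat{\mathcal I}_Q-\mathcal I^H_t\|\le c_3(\eta_m^{1/2}+m^{-1})+o_p(1).\tag{C.1}$$
Here $c_3$ does not depend on $m$, and the term $m^{-1}$ accounts for the units outside $G_3$. In particular, the matrices $\hat{\mathcal I}_Q^{-1}$ are bounded w.p.a.1.

Write $\hat U_t=Hf_t+v_Q(f_t)+\xi_t$, where
$$v_Q(f)=\hat{\mathcal I}_Q^{-1}\frac1{|G_3|}\sum_{i\in G_3}E_{i,f}\hat\psi_{iQ}-Hf.$$
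Then (2.8) becomes
$$\hat F^e-FH'-\xi=\Pi(Y-FH')+(I-\Pi)v-\Pi\xi.\tag{C.2}$$
We show that each term on the right is $o_p(N^{-1/2})$ in the norm $\|\cdot\|_T$.

For the first term, this follows from (A.9) and the rate condition.

For the second, $v_Q$ has bounded derivatives up to order $\beta$ by $(*)$. The definition of $\hat{\mathcal I}_Q$ and Lemma C.2 give $\max_Q\|\nabla v_Q(f_Q)\|=o_p(1)$. So Lemma A.5 applies.

For the third, condition on the masks, the data of $G_1\cup G_2$ and the opposite block. Then $\Pi$ is fixed and the $\xi_t$ are centered, with $\|\operatorname{Cov}(\xi_t,\xi_s)\|\lesssim N^{-1}e^{-|t-s|/L}$. By (A.8) and $h^2=o(N^{-1/2})$,
$$E\|\Pi\xi\|_T^2\lesssim\frac{\operatorname{rank}\Pi}{NT}\lesssim h^7=o(N^{-1}).$$

It remains to compare $\xi_t$ with $H\zeta_t$. With functions evaluated at $X_{it}$ and $f_t$,
$$\begin{aligned}\xi_t-H\zeta_t={}&\hat{\mathcal I}_Q^{-1}\frac1{|G_3|}\sum_{i\in G_3}(\hat\psi_{iQ}-E_{i,f_t}\hat\psi_{iQ}-s_i^H)\\&+\Big\{\frac N{|G_3|}\hat{\mathcal I}_Q^{-1}-(\mathcal I_t^H)^{-1}\Big\}\frac1N\sum_{i\in G_3}s_i^H-(\mathcal I_t^H)^{-1}\frac1N\sum_{i\notin G_3}s_i^H.\end{aligned}$$
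The first sum has conditionally independent centered terms. The other two have independent centered terms once $(H')^{-1}$ is factored out. Take second moments of the three sums and use (C.1), (C.2) and Markov's inequality. For every $\epsilon>0$, we obtain
$$\limsup_{N\to\infty}\ \sup P\Big\{\frac NT\sum_t\|H^{-1}\hat f_t^e-f_t-\zeta_t\|^2>\epsilon\Big\}\le\frac{c_4(\eta_m+m^{-1})}\epsilon,$$
where the supremum is over the model class and $c_4$ does not depend on $m$. A diagonal argument gives a sequence $m_N\to\infty$ along which (3.1) holds and $\max_Q\max_{t\in Q}\|\hat{\mathcal I}_Q-\mathcal I_t^H\|=o_p(1)$.

Put $u_t=E\min\{1,N\|H^{-1}\hat f^e_t-f_t-\zeta_t\|^2\}$. By (3.1), the average $\bar u$ of these numbers tends to zero. Thus $u_t\le\bar u^{1/2}$ for all but $o(T)$ dates. On those dates, both limits follow from Lyapunov's central limit theorem for $\zeta_t$, Lemma C.1 and Slutsky's lemma. ∎

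**Proof of Theorem 3.4.** Put $d_t=H^{-1}\hat f_t^e-f_t$ and $w_t=(v_t',\epsilon_{t+1})'$. By (3.1), $T^{-1}\sum_t\|d_t\|^2=O_p(N^{-1})$. By (3.1) and the Cauchy–Schwarz inequality, $T^{-1}\sum_t(d_t-\zeta_t)w_t'=o_p(N^{-1/2})$.

Davydov's covariance inequality and Assumption 4 (i) give $\|\operatorname{Cov}(\zeta_t,\zeta_s)\|\lesssim N^{-1}e^{-|t-s|/(3L)}$. Conditioning on $(w_t)_t$ then shows that $T^{-1}\sum_t\zeta_tw_t'=O_p\{(NT)^{-1/2}\}$.

Since $T\asymp N$, replacing $f_t$ by $H^{-1}\hat f_t^e$ changes both $T^{-1}\sum_tv_tv_t'$ and $T^{-1}\sum_tv_ty_{t+1}$ by $o_p(T^{-1/2})$. The least squares coefficient after this replacement is $\operatorname{diag}(H',I)\hat\theta$, and the result follows. ∎
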